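# When Is the Youla Parameterization Exact for Contraction? Dual Effect and Hidden Linearity in Noisy Nonlinear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which partially-observed nonlinear plants have a Youla parameterization of all and only their contracting and Lipschitz closed loops. We consider discrete-time Lipschitz plants with a contracting base loop and arbitrary additive disturbances on every state and measurement. We allow any finite-dimensional, time-invariant, locally Lipschitz architecture built around a free stable block. An exact architecture exists if and only if the control has no dual effect, and this holds if and only if the control acts on the measurements through a Hammerstein system. We then treat smooth observable plants with invertible non-additive noise, for invertible architectures and contraction on bounded sets. Here exactness is possible if and only if the plant is group-affine with respect to a Lie group, which we construct from the plant. Both characterizations come with an explicit architecture that needs no state observer. Finally, we give a contracting ReLU plant whose time-invariant contracting controllers cannot be covered by any continuous stable-by-design family with a path-connected parameter set.

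**Index Terms.** Youla parameterization, contraction, dual effect, group-affine systems, learning-based control

## I. Introduction

One way to learn a feedback policy safely is to search over a class in which every member is stabilizing. The Youla–Kučera parameterization [1], [2] provides such a class for linear plants. A fixed architecture is connected to a stable system $\mathcal Q$, and varying $\mathcal Q$ produces all stabilizing controllers and no others. Since contracting neural models have unconstrained parameterizations [3], a nonlinear version of this result would allow gradient-based learning with no loss of stability or coverage.

Barbara, Wang, Megretski and Manchester [4] studied this possibility when stability means contraction and Lipschitzness under unknown disturbances. Their observer-based architecture is exact for linear plants and for noise-free state feedback. For general plants they proved a weaker d-tube property and gave an example in which contraction is lost. That example has a noise-free state measurement, so a different observer repairs it [4, Thm. 2]. It therefore remained possible that a better observer, or a different architecture, would always succeed.

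### A. Objectives of this Paper

We address three questions.

- **Q1.** For which plants does *some* architecture with a free stable parameter give all and only the contracting closed loops?
- **Q2.** How does the answer depend on the way noise enters the plant?
- **Q3.** When no such architecture exists, can another continuous parameterization, for example one with a gain-bounded parameter, always take its place?

### B. Parameterizations of Stabilizing Controllers

Classical nonlinear extensions of the Youla parameterization, e.g., [5]–[7], concern non-incremental closed-loop stability. Results on contraction are available for linear plants [8], without disturbances [9], [10], and when disturbances can be measured or reconstructed [4], [11]. Recent work [12] characterizes locally exponentially stabilizing state feedback. These papers give settings in which a particular architecture succeeds. They do not give conditions on the plant that are necessary for every architecture.

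Disconnected sets of stabilizing controllers are known for static or fixed-order linear feedback [13]–[15]. Our answer to Q3 applies to nonlinear dynamic controllers of every order.

### C. Dual Effect and Invariant Filtering

A control has a *dual effect* if it changes the information carried by later measurements [16]. We use a pathwise definition of its absence, corresponding to the condition for open-loop controls in [17].

Barrau and Bonnabel [18], [19] showed that, on a given Lie group, invariant estimation errors evolve independently of the trajectory exactly when the dynamics are *group-affine*. A local separation principle on Lie groups appears in [20]. In those works the group is part of the data. Here we derive its existence from a feedback stability requirement.

### D. Contributions & Paper Outline

Our contributions, the first two of which assume a contracting base loop, are as follows.

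- For Lipschitz plants with additive noise in every channel, an exact time-invariant architecture exists if and only if there is no dual effect, equivalently if and only if the control channel is Hammerstein (Theorem 1). For every other such plant, the architecture of [4] loses contraction for some $\mathcal Q$, whatever the observer (Corollary 2).
- For smooth observable plants with invertible noise, an invertible architecture that is exact for contraction on bounded sets exists if and only if the plant is group-affine (Theorem 2). This gives exact parameterizations for a class of nonlinear plants with noisy, partial measurements.
- We exhibit a plant on which one static gain rejects all process disturbances, while every member of a continuous contracting family connected to the zero controller has a steady-state error of at least $1/6$ on one of two test disturbances (Theorem 3).

Section II formulates the problem. Sections III–V answer Q1–Q3, and Section VI concludes. Proofs are in the Appendix.

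### E. Notation

We write $|\cdot|$ for the Euclidean norm, $x^+$ for $x_{t+1}$, and $\Delta x$ for the difference between two trajectories. All systems are finite-dimensional and time-invariant.

## II. Problem Formulation

### A. Definitions of Stability

Consider a system $\chi^+=F(\chi,\mu)$ with output $H(\chi,\mu)$.

**Definition 1** (Contraction [21], stability). The system is *contracting* if there are $\beta\ge1$ and $\alpha\in(0,1)$ such that any two trajectories with the same input satisfy
$$|\Delta\chi_t|\le\beta\alpha^t|\Delta\chi_0|.\tag{1}$$
It is *stable* if, in addition, $F$ and $H$ are globally Lipschitz.

By Lemma 1, a stable system has finite incremental $\ell_2$ gain, so it is contracting and Lipschitz in the sense of [4]. Under a constant input, a contracting system has a unique equilibrium, which attracts bounded sets uniformly. *The* equilibrium means the one for zero input.

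### B. Problem Statement

The plant is
$$x^+=f(x,u)+w,\qquad y=h(x)+v,\tag{2}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $f,h$ globally Lipschitz. The disturbance $d=(w,v)$ is an arbitrary unknown sequence. This is the model of [4] without known exogenous inputs. A controller $\mathcal K:y\mapsto u$ is *stabilizing* if the closed loop $d\mapsto(u,y)$ is stable.

**A1** *(Base controller).* There is a controller
$$s^+=f_b(s,y-y^r),\qquad u=k(s,y-y^r)+u^r\tag{3}$$
for which the *base loop* $(u^r,y^r,d)\mapsto(u,y)$ is stable.

Since $y^r$ can be absorbed into $v$, this is the base-controller assumption of [4] for a Lipschitz controller whose state update does not read $u$. It holds with $k=0$ if the plant is contracting. If $f(x,u)=f_0(x)+Bu$, it holds for any stabilizing controller. We shift coordinates so that $x,s,u,y$ vanish at the equilibrium of the base loop.

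An *architecture* is a system
$$\mathcal J:\quad \sigma^+=f_J(\sigma,y,\tilde u),\quad \tilde y=g_J(\sigma,y),\quad u=h_J(\sigma,y,\tilde u)\tag{4}$$
with locally Lipschitz maps, where $\sigma,\tilde u,\tilde y$ have any finite dimensions. We call $\tilde y$ the innovations. Setting $\tilde u=\mathcal Q(\tilde y)$ gives a controller $\mathcal K_{\mathcal Q}$. This form includes internal model control, disturbance feedback and residual policies. It also includes the architecture of [4], which adds $\tilde u$ to a base control and uses $\tilde y=y-h(\hat x)$ for an observer state $\hat x$.

**Definition 2** (Exactness). An architecture is *sound* if the closed loop with $\mathcal K_{\mathcal Q}$ is contracting for every stable $\mathcal Q$. A sound architecture is *exact* if, for every stabilizing $\mathcal K$, there is a stable $\mathcal Q$ such that the closed loops with $\mathcal K$ and $\mathcal K_{\mathcal Q}$, started at their equilibria, have the same map $d\mapsto(u,y)$.

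An architecture is *invertible* if $g_J(\sigma,\cdot)$ is always injective and $h_J(\sigma,y,\cdot)$ is always surjective. The architecture of [4] is invertible.

A *scenario* is a pair $\omega=(x_0,d)$. Let $y(\omega,u)$ be the plant output sequence in scenario $\omega$ under the input sequence $u$.

**Definition 3** (No dual effect). The plant is *neutral* if any two scenarios that produce the same output under one input sequence do so under every input sequence.

## III. Results for Additive Disturbances

### A. Characterization of Exactness

**Theorem 1.** *For the plant (2) under A1, the following are equivalent.*

1. *An exact architecture exists.*
2. *The plant is neutral.*
3. *The control channel is Hammerstein. That is, there are matrices $A,C$, with $A$ of order at most $n$, and a Lipschitz map $b$ with $b(0)=0$, such that for all $\omega,u,t$,*
$$y_t(\omega,u)=y_t(\omega,0)+\sum_{j<t}CA^{t-1-j}b(u_j).\tag{5}$$

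Thus the plant may have a static input nonlinearity and a nonlinear response to disturbances, but the dynamics through which the control acts must be linear. The theorem requires no differentiability, observability or invertibility.

**Corollary 1.** *Under A1, the plant $x^+=f_0(x)+u+w$, $y=x+v$, with $f_0$ Lipschitz, has an exact architecture if and only if $f_0$ is affine.*

Indeed, (5) at $t=2$ makes $f_0(z+u_0)-f_0(z)$ independent of $z$, so the continuous map $f_0-f_0(0)$ is additive. The converse is immediate. In particular, once sensor noise is added to the counterexample of [4], no architecture repairs it.

### B. An Exact Architecture

For a neutral plant, take the realization $(A,C,b)$ constructed in Appendix C. The architecture consists of (3), with $\tilde u=(u^r,y^r)$, together with
$$\begin{aligned}
\bar y&=y-C\xi, & \xi^+&=A\xi+b(u)-b(\bar u),\\
\bar u&=k(\bar s,\bar y), & \bar s^+&=f_b(\bar s,\bar y),\qquad \tilde y=(\bar u,\bar y).
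\end{aligned}\tag{6}$$

Up to initial conditions, the innovations are the signals that would have occurred had the base controller acted alone. This adapts the "nature's y" construction for linear systems [22]. All maps in (6) are globally Lipschitz, so every $\mathcal K_{\mathcal Q}$ with stable $\mathcal Q$ is stabilizing. The proof also shows that each stabilizing controller is reproduced from each of its initial states.

### C. Decoupling Is Necessary

Let $\mathcal P:(d,\tilde u)\mapsto\tilde y$ be the interconnection of the plant and $\mathcal J$. Independence of $\tilde y$ from $\tilde u$ is the key sufficient condition in [4, Thm. 5]. The first step towards Theorem 1 is a converse.

**Proposition 1.** *Suppose the closed loop with $\mathcal Q=0$ is contracting. Suppose also that, for some $d$, the output of $\mathcal P$ started at its equilibrium depends on $\tilde u$. Then there are a stable $\mathcal Q$ and a periodic disturbance for which the closed loop has two distinct periodic trajectories. One can take $\mathcal Q$ to be a delay line followed by a ReLU network with one hidden layer.*

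**Corollary 2.** *If (2) is not neutral, the conclusion of Proposition 1 holds for every invertible architecture whose loop with $\mathcal Q=0$ is contracting. For the architecture of [4] and real-analytic $f,h$, both the disturbance and the output of $\mathcal Q$ can be taken arbitrarily small in amplitude.*

**Remark 1.** The proof that exactness implies neutrality uses soundness only for the finite-memory parameters of Proposition 1 and for constants. It uses coverage only of controllers that add a small-gain, finite-memory term to the base controller. For a non-neutral plant, a sound architecture therefore misses even some of these.

## IV. Results for Non-Additive Disturbances

We now consider
$$x^+=f(x,u,w),\qquad y=h(x,v).\tag{7}$$

To allow polynomial growth, we work on bounded sets. A system is *semiglobally stable* if its maps are locally Lipschitz and, for each $R$, the trajectories whose initial state and input values are bounded by $R$ are uniformly bounded and satisfy (1) with constants depending on $R$. In this section, this notion replaces both "stable" and "contracting" in Section II-B. Write $Y(x,d)=y((x,d),0)$ for the zero-input output.

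**A2** *(Invertible noise).* The maps $f,h$ are smooth, and every $f(x,u,\cdot)$ and $h(x,\cdot)$ is a diffeomorphism of $\mathbb R^n$ and $\mathbb R^p$, respectively.

**A3** *(Observability).* For some finite set of pairs $(t_i,d^i)$, the map $O(x)=(Y_{t_i}(x,d^i))_i$ is a proper smooth embedding.

**Definition 4.** The plant is *group-affine* if there are a connected Lie group $G$, a smooth, free and proper action of $G$ on $\mathbb R^n$, a smooth action on $\mathbb R^p$, a smooth endomorphism $\mathsf A$ of $G$, and a smooth map $b:\mathbb R^m\to G$ such that, identically,
$$f(gx,u,w)=b(u)\,\mathsf A(g)\,f(x,0,w),\qquad h(gx,v)=g\,h(x,v).\tag{8}$$

This is a version for group actions of the notion in [18], [19].

**Theorem 2.** *For the plant (7) under A1–A3, with stability understood semiglobally, the following are equivalent.*

1. *An exact invertible architecture exists.*
2. *A sound invertible architecture exists.*
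3. *The plant is neutral.*
4. *The plant is group-affine.*

*In this case an exact architecture is given by (3) and (6), with the first line of (6) replaced by*
$$\bar y=\xi^{-1}y,\qquad \xi^+=b(u)\,\mathsf A(\xi)\,b(\bar u)^{-1},\qquad \xi\in G.\tag{9}$$

**Example 1.** With subscripts denoting coordinates, consider
$$\begin{aligned}
x_1^+&=\tfrac12x_1+u_1+w_1,\qquad x_2^+=\tfrac12x_2+u_2+w_2,\\
x_3^+&=\tfrac14x_3+\tfrac12u_1x_2+(u_1+\tfrac12x_1)w_2+w_3,\\
y&=(x_2+v_1,\;x_3+v_2+x_1v_1).
\end{aligned}$$
The triangular structure gives A1 with $k=0$, and A2. The measurements at time zero for $v=0$ and $v=(1,0)$ give A3.

Give $\mathbb R^3$ the Heisenberg product $xz=(x_1+z_1,\,x_2+z_2,\,x_3+z_3+x_1z_2)$. Then $x^+=b(u)\mathsf A(x)w$, where $b(u)=(u_1,u_2,0)$ and $\mathsf A(x)=(x_1/2,x_2/2,x_3/4)$, and the output map is an action on $\mathbb R^2$. Hence this plant has an exact parameterization, although the term $u_1x_2$ rules out (5).

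## V. A Plant with No Direct Parameterization

Theorem 1 concerns a free parameter in feedback with a fixed system. One could instead bound the gain of $\mathcal Q$, train the observer too, or abandon (4). The next result applies to all continuous constructions of this kind.

Identify $\mathbb R^2$ with $\mathbb C$. Let $\zeta=e^{2\pi\mathrm i/13}$ and
$$\varphi(z)=(1-\zeta)\bigl(\operatorname{relu}(\operatorname{Re}z)+\mathrm i\operatorname{relu}(\operatorname{Im}z)\bigr).$$
Its Lipschitz constant is $\ell=2\sin(\pi/13)<1/2$. Consider the plant with states $x^0,\dots,x^{13}\in\mathbb C$,
$$x^0_{t+1}=w^0_t,\qquad x^j_{t+1}=\varphi\Bigl(u_t-\sum_{l<j}x^l_t\Bigr)+w^j_t\quad(1\le j\le 13),\qquad y=\sum_{j=0}^{13}x^j+v.\tag{10}$$
The regulated error is $e=u-\sum_jx^j$. For $\nu\in\{0,1\}$, let $d^\nu$ be the constant disturbance with $w^0=2(1+\mathrm i)$, $w^{13}=\nu-2(1+\mathrm i)$ and all other components zero.

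**Theorem 3.** *The controllers $u=0$ and $u=y$ both stabilize (10), and $u=y$ gives $e=v$ for every $w$.*

*Let $\mathcal K_\theta$ be controllers of any fixed order, with $\theta$ in a path-connected space, whose state and output maps are jointly continuous in $\theta$ and their arguments. Suppose every closed loop is contracting and one member has identically zero output. Then every member has steady-state error $|e|\ge1/6$ under $d^0$ or $d^1$.*

In particular, no continuous stable-by-design parameterization over $\mathbb R^N$ contains both static controllers. The bound does not depend on the controller order or on $N$, so larger networks do not close the gap. Requirements R1 (stability) and R3 (smooth parameterization) of [4], with contraction as the stability notion, are thus incompatible with complete coverage in general.

## VI. Conclusions

For prestabilized plants with noise in every channel, we have shown that an exact Youla parameterization for contraction requires, and follows from, the absence of dual effect. This means a Hammerstein control channel in the additive model, and a group-affine plant under the hypotheses of Section IV. For other plants in these classes, a design with a free parameter must give up some controllers or accept a weaker guarantee, such as d-tube contraction.

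The results concern time-invariant controllers. We have not classified plants with some noise-free channels, or exactness for a fixed bound on the disturbances.

## Appendix

### A. Useful Lemmas

**Lemma 1.** *If a system is stable and $F$ is $L$-Lipschitz, any two trajectories satisfy*
$$|\Delta\chi_t|\le\beta\alpha^t|\Delta\chi_0|+\beta L\sum_{j<t}\alpha^{t-1-j}|\Delta\mu_j|.$$
*The same holds for a semiglobally stable system, with constants depending on a bound for the inputs and initial states.*

*Proof.* Change the initial state, and then change the input one sample at a time. A change at time $j$ moves $\chi_{j+1}$ by at most $L|\Delta\mu_j|$, after which (1) applies. In the semiglobal case, all intermediate trajectories stay in one bounded set. ∎

Consequently, both notions of stability are preserved by series connection.

**Lemma 2.** *The plant (2), or (7) under A2, is neutral if and only if there are bijections $\psi^u_t$ of $\mathbb R^p$ such that*
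$$y_t(\omega,u)=\psi^u_t(y_t(\omega,0))\quad\text{for all }\omega,u,t.\tag{11}$$
*These are translations for (2) and diffeomorphisms for (7).*

*Proof.* Condition (11) clearly implies neutrality. Conversely, for fixed $(x_0,w)$, both outputs in (11) are bijective functions of $v_t$. Hence (11) holds with a map of the stated type, which might depend on $(x_0,w)$. Given two such pairs and any sequence $z$, choose measurement noises so that both have zero-input output $z$. By neutrality their outputs under $u$ agree, so the two maps agree at $z_t$. ∎

**Lemma 3.** *For (2) under A1, there is $\epsilon>0$ with the following property for every $W$. If $\Gamma$ is $\epsilon$-Lipschitz for the norm $\max_i|y_{t-i}|$, then (3) with $y^r=0$ and $u^r_t=\Gamma(y_t,\dots,y_{t-W})$ is stabilizing.*

*Proof.* Let $\alpha,\beta$ belong to the base loop, and let $L\ge1$ bound the Lipschitz constants of its maps. Set $\epsilon=(1-\alpha)/(4\beta L^2)$. Choose $\rho\in(\alpha,1)$ with $\beta L^2\epsilon\rho^{-W}\le(\rho-\alpha)/2$.

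Take two trajectories with the same $d$ whose initial states, including the delay line, differ by $E$. By Lemma 1,
$$|\Delta(x_t,s_t)|\le\beta\alpha^tE+\beta L\epsilon\sum_{j<t}\alpha^{t-1-j}\max_{0\le i\le W}|\Delta y_{j-i}|.$$
Here $|\Delta y_j|\le L|\Delta x_j|$ for $j\ge0$, and $|\Delta y_j|\le E$ for $j<0$. Induction gives $|\Delta(x_t,s_t)|\le2\beta E\rho^t$, which also bounds the delay line. ∎

### B. Proofs of Proposition 1 & Corollary 2

*1) Proposition 1.* Let $\pi^0$ be the equilibrium of $\mathcal P$. Suppose that, from $\pi^0$, the inputs $(d,\tilde u^1)$ and $(d,\tilde u^2)$ give different values of $\tilde y_T$. Set all three signals to zero after time $T$. By continuity, there is a closed ball $B$ about $\pi^0$ such that the values of $\tilde y_T$ attained from $B$ under the two inputs form disjoint sets.

Since $\pi^0$ attracts bounded sets uniformly, there is a power of two $N>T$ for which both $N$-step state maps send $B$ into $B$. Their composition has a fixed point by Brouwer's theorem. Repeating $d$ with period $N$ and alternating between $\tilde u^1$ and $\tilde u^2$ therefore gives a $2N$-periodic trajectory of $\mathcal P$ with $\tilde y_T\ne\tilde y_{T+N}$.

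The least period of $\tilde y$ divides $2N$ but not $N$, so it equals $2N$. Hence the $2N$ windows $(\tilde y_t,\dots,\tilde y_{t-2N+1})$ of the periodically extended signal are distinct. Choose a linear functional that separates them. Interpolate the corresponding values $\tilde u_t$ piecewise linearly along this functional, with constant extension at both ends. This defines a stable $\mathcal Q$ of the stated form, whose output lies in the convex hull of the values of $\tilde u$.

The periodic trajectory solves the closed-loop equations with this $\mathcal Q$. So does its shift by $N$, which is a different trajectory with the same disturbance. ∎

*2) Corollary 2.* Start $\mathcal P$ at its equilibrium at time $-1$, with $\tilde u_{-1}=0$ and $v_{-1}=0$. Then $w_{-1}$ selects any $x_0$ without affecting $\sigma_0$, so every scenario can be produced.

Suppose $\omega,\omega'$ have the same output through time $T$ under $u$, but not under $u'$. By surjectivity, there are $\tilde u,\tilde u'$ that produce $u,u'$ in scenario $\omega$. Under $\tilde u$, the two scenarios have the same inputs, outputs and innovations through time $T$. Under $\tilde u'$, they have the same state $\sigma_t$ at the first time $t\le T$ when their outputs differ. By injectivity, their innovations differ at that time. In at least one of the two scenarios, $\tilde y_t$ therefore changes when $\tilde u$ is replaced by $\tilde u'$, and Proposition 1 applies.

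For the last claim, let $(x^*,u^*)$ be the equilibrium values and take $\omega=(x^*,0)$ and $u\equiv u^*$. Since the plant is not neutral, for some $T$ the expression
$$y_T(\omega',u')-y_T(\omega',u)-y_T(\omega,u')+y_T(\omega,u)$$
is not identically zero. It is an analytic function of finitely many entries of $(x_0',w',u')$, so it is nonzero arbitrarily near $(x^*,0,u^*)$. Choose $v'$ so that $\omega'$ and $\omega$ have the same output under $u$. Through time $T$, the disturbances and $\tilde u'$ are then small and $\tilde u=0$. The construction in part 1) preserves these bounds. ∎

The proofs of Proposition 1 and of the first claim of Corollary 2 use only continuity, uniform attraction of bounded sets, and the ability of $w$ to select the next state. They therefore also apply in Section IV.

### C. Proof of Theorem 1

Statement 3 implies statement 2 by Lemma 2. We prove $1\Rightarrow2$, $2\Rightarrow3$ and $2\Rightarrow1$.

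#### 1) Exactness implies neutrality

*Step 1: All parameters see the same innovations.* By soundness and Proposition 1, the output of $\mathcal P$ from $\pi^0$ is a causal function $\mathcal T(d)$, independent of $\tilde u$. Soundness for the constant parameter $c$ shows that $\mathcal P$ has a globally attracting equilibrium $\pi^c$ under $(d,\tilde u)=(0,c)$.

Starting from $\pi^0$, apply $(0,c)$ for $\tau$ steps and then any $(d,\tilde u)$. The innovations are the same as if $\tilde u$ had been zero throughout, so from time $\tau$ they equal $\mathcal T(d)$. Letting $\tau\to\infty$ shows that the output from $\pi^c$ is also $\mathcal T(d)$. At any closed-loop equilibrium, $\mathcal P$ is in some state $\pi^c$. Thus $\tilde y=\mathcal T(d)$ for every stable $\mathcal Q$ when the loop starts at its equilibrium.

*Step 2: A family of scenarios.* Suppose the plant is not neutral. By Lemma 2, there is an input $u^\circ$ for which $y(\omega,u^\circ)-y(\omega,0)$ is a nonconstant function of $(x_0,w)$. Join two pairs with different values by a segment $(x_0^\lambda,w^\lambda)$, $\lambda\in[0,1]$. Choose $v^\lambda$ so that the scenarios $\omega^\lambda$ satisfy $y(\omega^\lambda,0)=0$.

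Let $T$ be the first time at which $y_T^\lambda:=y_T(\omega^\lambda,u^\circ)$ depends on $\lambda$, and let $y^\circ_t$, $t<T$, be the common earlier outputs. By continuity, $y_T^\lambda$ takes infinitely many values.

*Step 3: Stabilizing controllers that apply these inputs.* On $0\le t<T$ we want to apply the input $0$ along the output history $0$, or the input $u^\circ$ along the history $y^\circ$. Each case requires a correction $u^r_t$ to the base controller. Let $R$ bound both corrections for all $|s_0|\le1$. Put $r=2\sqrt m(R+1)/\epsilon$, with $\epsilon$ from Lemma 3.

We use a measurement pulse as a clock. Start the base loop at its equilibrium at time $-\tau$, and apply a pulse $v_{-\tau}$ of norm $r$. Fix $\tau$ large enough that $|s_0|\le1$. Choose $w_{-1}$ to give $x_0=x_0^\lambda$, set all other disturbances at negative times to zero, and continue with $(w^\lambda,v^\lambda)$. Call this disturbance $d^\lambda$. Neither $s_0$ nor the outputs at negative times depend on $\lambda$.

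Take $W=\tau+T$, and set outputs before time $-\tau$ to zero. Output windows at different times in $[-\tau,T]$ are at distance at least $r$, because the later one contains the pulse where the earlier one has a zero. Each is also at least $r$ from the zero window. Thus any assigned values of norm at most $R+1$ satisfy the Lipschitz bound $\epsilon/\sqrt m$ across different times. Data satisfying this bound extend to an $\epsilon$-Lipschitz map, by applying McShane's extension theorem to each coordinate.

Assign zero to the zero window and to the windows at negative times. Lemma 3 then gives the following stabilizing controllers, whose closed loops have their equilibrium at the origin.

- The controller $\mathcal K^*$ uses the corrections for input $0$. For every $d^\lambda$ it gives $y_t=0$ on $0\le t\le T$.
- Fix $\lambda_1,\dots,\lambda_M$ with distinct $y_T^{\lambda_i}$. The controller $\mathcal K_\theta$ uses the corrections for $u^\circ$, and assigns $\theta_i\in\mathbb R^m$ to the window at time $T$ whose latest entry is $y_T^{\lambda_i}$. For all sufficiently small $\theta$, the Lipschitz bound holds between these $M$ windows too.

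Under $\mathcal K_\theta$ and $d^{\lambda_i}$ we have $u_T=k(s_T,y_T^{\lambda_i})+\theta_i$, with $s_T$ independent of $\theta$. As $\theta$ varies, the vector $U$ of these $M$ controls fills an open subset of $\mathbb R^{Mm}$.

*Step 4: A dimension count.* By exactness, some $\mathcal Q$ realizes $\mathcal K^*$. Its controller sees the same outputs through time $T$ for every $\lambda$, so it computes the same innovations. Hence $\mathcal T(d^\lambda)$ is independent of $\lambda$ through time $T$.

By Step 1, a parameter realizing $\mathcal K_\theta$ therefore produces the same $\tilde u_{-\tau},\dots,\tilde u_T$ for every $\lambda$. It follows that
$$U=\Lambda(\pi,\tilde u_{-\tau},\dots,\tilde u_T),$$
where $\pi$ is the initial state of $\mathcal P$, and $\Lambda$ is a locally Lipschitz map determined by the plant, $\mathcal J$ and the $d^{\lambda_i}$. The dimension of its domain does not depend on $M$. For large $M$ its image has measure zero, which contradicts Step 3.

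#### 2) Neutrality implies the Hammerstein form

Let $Y(x,d)$ be the zero-input output, and let $S$ be the left shift on sequences. For a sequence $g$, call $x'$ a *$g$-translate* of $x$ if $Y(x',d)=Y(x,d)+g$ for all $d$. Successive translations add.

By Lemma 2, the input $(\mu,0,0,\dots)$ changes the outputs from time $1$ onward by a sequence $b(\mu)$ that does not depend on the scenario. Each entry of $b$ is Lipschitz, $b(0)=0$, and
$$Y(f(x,\mu)+w_0,Sd)=SY(x,d)+b(\mu).$$
Hence, whenever $x'$ is a $g$-translate of $x$,
$$f(x',\mu')+w\ \text{ is an }\ \bigl(Sg+b(\mu')-b(\mu)\bigr)\text{-translate of }\ f(x,\mu)+w.\tag{12}$$

Let $V$ be the span of all $S^jb(\mu)$, let $A=S|_V$, and let $Cg=g_0$. Iterating (12) gives (5). The pair $(A,C)$ is observable because $CA^tg=g_t$.

*Claim.* We have $\dim V\le n$. Moreover, for any norm on $V$ there is $c$ such that every $x$ has, for every $g\in V$, a $g$-translate within distance $c|g|$.

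Let $L$ be the Lipschitz constant of $f$. Run the plant from $0$ for $j+1$ steps with input $(\mu,0,\dots,0)$, choosing the last disturbance so that it ends at $x$. Repeat with $\mu'$ in place of $\mu$ and the same disturbances. By (12), this gives an $S^j(b(\mu')-b(\mu))$-translate of $x$ within distance $L^{j+1}|\mu'-\mu|$.

Let $\Pi$ be truncation to finitely many initial entries, and let $q=\dim\Pi V$. The partial derivatives of the maps $\Pi S^jb$, at points of differentiability, span $\Pi V$. Indeed, a linear functional that annihilates them annihilates each $\Pi S^jb$, since a Lipschitz function with zero derivative almost everywhere is constant. We can therefore choose indices $j_i$, points $\mu_i$ and coordinate vectors $e_i$ such that, with
$$\Phi(z)=\sum_{i=1}^qS^{j_i}\bigl(b(\mu_i+z_ie_i)-b(\mu_i)\bigr),$$
we have $\Pi\Phi(z)=Dz+o(|z|)$ for an isomorphism $D:\mathbb R^q\to\Pi V$. By the preceding paragraph, every $x$ has a $\Phi(z)$-translate within $c'|z|$, with $c'$ independent of $x$.

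For small $\gamma\in\Pi V$, the continuous map $z\mapsto z+D^{-1}(\gamma-\Pi\Phi(z))$ preserves the ball of radius $2|D^{-1}\gamma|$. Brouwer's theorem gives a solution of $\Pi\Phi(z)=\gamma$ in that ball. The image of the Lipschitz map $x\mapsto\Pi Y(x,0)$ thus contains an open piece of a $q$-dimensional affine space, so $q\le n$.

As the truncation was arbitrary, $\dim V\le n$, and a long enough truncation is injective on $V$. This makes $b:\mathbb R^m\to V$ Lipschitz. It also shows that every small $g\in V$ equals $\Phi(z)$ with $|z|=O(|g|)$. Splitting a general $g$ into equal small parts proves the claim.

#### 3) Neutrality implies exactness

*Soundness.* By (5) and (6),
$$\bar y_t=y_t(\omega,\bar u)-CA^t\xi_0.$$
Whatever $\tilde u$ is, $(\bar s,\bar u,\bar y)$ is therefore generated by a copy of the base loop with $u^r=0$, $y^r=0$, initial state $(x_0,\bar s_0)$ and disturbance $(w_t,v_t-CA^t\xi_0)$.

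Fix a stable $\mathcal Q$. Take two closed-loop trajectories, labelled 1 and 2, with the same $d$ and initial distance $E$. Say that a difference *decays* if it is at most $c_1\rho^tE$, with $c_1$ and $\rho<1$ independent of the trajectories.

In the base-loop copy for trajectory 2, replace $x_0^2$ by a $(\xi_0^1-\xi_0^2)$-translate, and replace $\xi_0^2$ by $\xi_0^1$. By (5), this leaves $(\bar s,\bar u,\bar y)$ unchanged. The two copies now have the same disturbance, and by the claim their initial states can be taken within $O(E)$. Hence $\Delta\bar s$ and $\Delta\tilde y$ decay.

Lemma 1, applied first to $\mathcal Q$ and then to the actual base loop, shows that the differences of the state of $\mathcal Q$ and of $\tilde u,x,s,u,y$ decay. Finally, choose $L_o$ so that $A-L_oC$ is Schur. Since
$$\xi^+=(A-L_oC)\xi+L_o(y-\bar y)+b(u)-b(\bar u),$$
$\Delta\xi$ decays as well. The closed loop is contracting.

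*Coverage.* Given a stabilizing $\mathcal K$, let $\mathcal Q$ be a copy of its closed loop with the plant. Drive this copy by $\hat d=(-f(0,\bar u),\bar y)$, and let $(u^r,y^r)$ be its control and measurement. This $\mathcal Q$ is stable.

Start $s,\bar s,\xi$ and the copied plant at zero, and the copy of $\mathcal K$ in any state. Under the input $\bar u$, the copied plant would remain at zero and produce $\bar y$. By (5), its actual output is
$$y^r_t=\bar y_t+\sum_{j<t}CA^{t-1-j}\bigl(b(u^r_j)-b(\bar u_j)\bigr).$$
Suppose $s_t=0$ and $u_j=u^r_j$ for $j<t$. Then the sum equals $C\xi_t$, so $y^r_t=y_t$, and (3) gives $u_t=u^r_t$ and $s_{t+1}=0$. By induction, $\mathcal K_{\mathcal Q}(y)=\mathcal K(y)$ for every $y$.

Now start the loop with $\mathcal K$ at its equilibrium, and the loop with $\mathcal K_{\mathcal Q}$ at the matching state just described. Precede $d$ by $\tau$ zeros and let $\tau\to\infty$. The second loop tends to its equilibrium, so the two responses from equilibrium agree by continuity. ∎

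### D. Proof of Theorem 2

The implication $1\Rightarrow2$ is trivial, and $2\Rightarrow3$ was proved in Appendix B. We use three classical facts.

- A group of smooth diffeomorphisms of a connected manifold that is locally compact in the compact-open topology is a Lie group acting smoothly (Bochner–Montgomery; [23, Ch. V]).
- A connected Lie group is diffeomorphic to the product of a maximal compact subgroup and a Euclidean space [24, Ch. XV].
- A continuous involution of $\mathbb R^n$ has a fixed point (Smith; [25, Ch. III]).

#### 1) Neutrality implies the group-affine form

Let $\hat G$ be the group of diffeomorphisms $g$ of $\mathbb R^n$ for which there are diffeomorphisms $\psi^g_t$ of $\mathbb R^p$ with
$$Y_t(gx,d)=\psi^g_t(Y_t(x,d))\quad\text{for all }t,x,d.\tag{13}$$

Let $x_t,x_t'$ be the trajectories from $x,x'$ with $u=0$ and $w=0$. Define $\Psi_t(x,x',\cdot)=h(x'_t,\cdot)\circ h(x_t,\cdot)^{-1}$, which is jointly smooth by A2. Varying $v_t$ in (13) gives
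$$\psi^g_t=\Psi_t(x,gx,\cdot)\quad\text{for every }x.\tag{14}$$
The map $g\mapsto(\psi^g_t)_t$ is a homomorphism, and it is injective by A3. By (14), an element that fixes one point is the identity. So the action is free.

Suppose $z_j\to z$ and $g_jz_j\to z'$, with $g_j\in\hat G$. By (13) and (14), $O\circ g_j$ converges locally uniformly to a smooth map. Its values lie in the closed submanifold $O(\mathbb R^n)$, so $g_j$ converges locally uniformly to a smooth map $g$. The same argument applies to $g_j^{-1}$, so $g$ is a diffeomorphism. Passing to the limit in (13) gives $g\in\hat G$.

Hence $\{g:|g0|\le1\}$ is a compact neighborhood of the identity, and the action is proper. Thus $\hat G$ is a Lie group acting smoothly. Let $G$ be its identity component. It acts smoothly on outputs by $gy=\psi^g_0(y)=\Psi_0(0,g0,y)$, which gives the second identity in (8).

For $g\in\hat G$, $\mu\in\mathbb R^m$ and any $x$, consider the diffeomorphism
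$$\kappa=f(gx,\mu,\cdot)\circ f(x,0,\cdot)^{-1}.$$
Let $\psi_t^\mu$ be the maps in (11) for the input $(\mu,0,0,\dots)$. Write an arbitrary state as $z=f(x,0,w)$, and apply (11) and (13) to the trajectories that start one step earlier. This gives
$$Y_t(\kappa z,d)=\psi^\mu_{t+1}\circ\psi^g_{t+1}\bigl(Y_t(z,d)\bigr).$$
So $\kappa\in\hat G$. Its sequence of output maps does not depend on $x$, and hence neither does $\kappa$.

Define $b(\mu)$ as the value of $\kappa$ for $g=\mathrm{id}$, and $\mathsf A(g)$ as its value for $\mu=0$. The last display shows that $\kappa=b(\mu)\mathsf A(g)$ and that $\mathsf A$ is a homomorphism. This is the first identity in (8).

The orbit map $g\mapsto g0$ of a free proper action is an embedding. Since $b(\mu)0$ and $\mathsf A(g)0$ are smooth in $\mu$ and $g$, the maps $b$ and $\mathsf A$ are smooth. As $b(0)=\mathrm{id}$, connectedness gives $b(\mathbb R^m)\subset G$ and $\mathsf A(G)\subset G$.

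#### 2) The group-affine form implies exactness

By Smith's theorem and freeness, $G$ has no element of order two. Its maximal compact subgroup is connected and contains no circle, so it is trivial. Hence $G$ has global Euclidean coordinates, and (3), (6), (9) define an architecture. It is invertible because $y\mapsto\xi^{-1}y$ is injective and $u^r$ enters additively.

From (8) and (9), for all $z$ and $w$,
$$f(\xi z,u,w)=\xi^+f(z,\bar u,w).\tag{15}$$
Thus $\bar x=\xi^{-1}x$ satisfies $\bar x^+=f(\bar x,\bar u,w)$ and $\bar y=h(\bar x,v)$. Replacing $(\xi,x)$ by $(\bar x,x)$ maps closed-loop trajectories to trajectories of the series connection of a base loop, $\mathcal Q$, and a second base loop. That connection is semiglobally stable by Lemma 1.

Because the action is free and proper, $(\xi,x)\mapsto(\xi^{-1}x,x)$ is a proper smooth embedding. It preserves boundedness in both directions and is bi-Lipschitz on compact sets. This proves soundness.

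For coverage, use the parameter and initialization of Appendix C.3, with $\hat d$ now defined by $f(0,\bar u,\hat w)=0$ and $h(0,\hat v)=\bar y$. By A2, $\hat d$ is a smooth function of $\tilde y$, so $\mathcal Q$ is semiglobally stable. Start $\xi$ at the identity.

Suppose that $s_t=0$ and the copied plant is at $\xi_t0$. Then $y^r_t=\xi_t\bar y_t=y_t$, so $u_t=u^r_t$ and $s_{t+1}=0$. By (15), the copied plant moves to $\xi_{t+1}0$. Induction gives $\mathcal K_{\mathcal Q}(y)=\mathcal K(y)$, and we pass to the equilibria as before. ∎

### E. Proof of Theorem 3

With $u=0$, the dynamics (10) are strictly lower triangular, so initial conditions are forgotten in 14 steps. With $u=y$ we have $e=v$, and for $j\ge1$
$$|\Delta x^j_{t+1}|\le\ell\sum_{l\ge j}|\Delta x^l_t|.$$
The comparison matrix is triangular with spectral radius $\ell<1$. Both controllers are therefore stabilizing.

*Step 1: Equilibria.* Restrict the family to a path $\theta\in[0,1]$ from the zero controller to the member of interest. The closed-loop equilibrium under $d^\nu$ is continuous in $\theta$. Indeed, at a given $\theta$, some iterate of the state map sends any closed ball about the equilibrium into the ball of half the radius. For nearby parameters that iterate preserves the ball, so the ball contains their equilibrium.

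Let $(u^\nu,y^\nu,e^\nu)$ be the equilibrium signals, and let $\Delta$ denote the value at $\nu=1$ minus the value at $\nu=0$. Then $\Delta e=\Delta u-\Delta y$. For any constant $(u,w)$, the plant has a unique equilibrium, given in terms of $c_j=u-\sum_{l<j}x^l$ by
$$c_1=u-w^0,\qquad c_{j+1}=c_j-\varphi(c_j)-w^j,\qquad e=c_{14}.\tag{16}$$
If $\Delta u=0$, then (16) gives $\Delta y=1$. Hence $(u^0,y^0)\ne(u^1,y^1)$ for every $\theta$.

*Step 2: A forbidden value.* For $c\in\mathbb C^{13}$, define
$$\delta_1=\Delta u,\qquad\delta_{j+1}=\delta_j-\varphi(c_j+\delta_j)+\varphi(c_j),\qquad D_\theta(c)=\delta_{14}.$$
We claim that $D_\theta(c)\ne\Delta e$.

Choose a constant $w$ so that the input $u^0$ produces $c_1,\dots,c_{13}$ in (16), and a constant $v$ so that the output is $y^0$. Under the same disturbance, the input $u^1$ produces the steady output $y^0+\Delta u-D_\theta(c)$. If $D_\theta(c)=\Delta e$, this output is $y^1$. Both controller equilibria would then extend to distinct closed-loop equilibria under one disturbance, contradicting contraction.

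*Step 3: A winding number.* Fix $R>2\max_\theta|\Delta u|$. Start with every $c_j=-R(1+\mathrm i)$, and move $c_1,\dots,c_{13}$ in turn along a segment to $R(1+\mathrm i)$.

While $c_j$ moves, each earlier stage multiplies $\delta$ by $\zeta$. Stage $j$ multiplies it by a factor that moves from $1$ to $\zeta$ and stays within distance $\ell<1/2$ of $1$. Later stages leave it unchanged, since $|\delta|\le\frac32|\Delta u|<R$.

As $\zeta^{13}=1$, the values $D_\theta(c)$ trace a closed curve that depends continuously on $\theta$. If $\Delta u\ne0$, the curve stays outside the disc of radius $|\Delta u|/2$ about zero, and its argument gains $2\pi/13$ on each leg. It therefore winds once around every point of that disc.

By Step 2, the winding number of this curve around $\Delta e$ is defined for every $\theta$, and so it is constant. For the zero controller the curve is a single point, so the winding number is zero. Hence
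$$|\Delta e|\ge|\Delta u|/2\quad\text{for every }\theta.\tag{17}$$

*Step 4: The error bound.* Under $d^\nu$, every $u$ with $|u|\le2$ makes all the terms $\varphi(c_j)$ in (16) vanish, so $e=u-\nu$. The steady-state map $u\mapsto e$ is injective, because $z\mapsto z-\varphi(z)$ is. Therefore $|e^\nu|\le1$ implies $u^\nu=e^\nu+\nu$.

If both $|e^0|$ and $|e^1|$ were below $1/6$, we would have $|\Delta e|<1/3$ and $|\Delta u|=|1+\Delta e|>2/3$. This contradicts (17). ∎
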